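\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tran}{^{\mathsf T}}

\title{The Price of Memory in Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of bandit convex optimization with memory in the model underlying Cassel and Koren's algorithm for bandit linear control. The losses are smooth functions of the last $H$ decisions, and their restrictions to constant sequences are strongly convex and smooth. In dimension $d$ and over $T$ rounds, the minimax regret is $\min\{T,\,(d^2H)^{1/3}T^{2/3},\,dH^{3/4}\sqrt T\}$ up to logarithmic factors. Existing arguments give a lower bound of $d\sqrt{HT}$ and an upper bound of $dH\sqrt T$, so neither is tight. We also find the optimal dependence on the Lipschitz constant, the smoothness and the error in the feedback, and show that memory makes general smooth losses polynomially harder than quadratic ones. The upper bound rests on a new reduction whose exploration moves gradually, in such a way that consecutive positions form an exchangeable pair.
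\end{abstract}

\section{Introduction}

In many sequential decision problems a decision continues to affect the cost long after it is made. Online optimization with memory models this by letting the loss of each round depend on the last $H$ decisions. It is also the standard intermediate step in online control, where $H$ is roughly the mixing time of the system and may be large. Memory is particularly troublesome under bandit feedback. A learner who sees only her own loss has to move in order to learn, and each move disturbs the next $H$ losses.

Cassel and Koren~\cite{CK20} showed that, for smooth losses, this conflict need not change the dependence on the horizon $T$. They reduce bandit linear control to a problem in which the losses $f_t(x_{t+1-H},\dots,x_t)$ are smooth and coordinate-wise Lipschitz, while the \emph{diagonals}
\[
\tilde f_t(x)=f_t(x,\dots,x)
\]
are strongly convex and smooth. For decisions in $\R^d$, their solution of this problem has regret with leading term $\tilde O(dH\sqrt T)$. Without memory the optimal rate is $d\sqrt T$~\cite{Shamir13}, and stretching each round of the hard instance into a block gives a lower bound of order $d\sqrt{HT}$. Later work on bandit control takes $H$ to be polylogarithmic in $T$, and as far as we know the dependence on $H$ has remained undetermined.

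\paragraph{Contributions.}
We show that the minimax regret of this problem is
\begin{equation}\label{eq:headline}
\tilde\Theta\Big(\min\big\{T,\ (d^2H)^{1/3}T^{2/3},\ dH^{3/4}\sqrt T\big\}\Big).
\end{equation}
Up to horizon $d^2H^{5/2}$, therefore, no algorithm improves on plain mini-batching by more than logarithmic factors. Beyond that horizon, memory multiplies the regret by $H^{3/4}$. Equation~\eqref{eq:headline} is a special case of Theorem~\ref{thm:main}, which is tight simultaneously in $d$, $H$, $T$, the Lipschitz and smoothness parameters, and the adversarial feedback error allowed in~\cite{CK20}. The theorem also gives the rate for losses that are jointly convex in all $H$ arguments. The exponent $3/4$ persists there, although the intermediate regime changes.

The exponent arises as follows. An abrupt exploratory move of length $s$ can cost $Hs^2$ on each of $H$ rounds. Splitting it into $m$ steps, taken $H$ rounds apart, lowers this second-order cost to $H^2s^2/m$. The move now lasts $mH$ rounds, on each of which the learner pays $s^2$ for being away from the optimum. At $m=\sqrt H$ a sample costs $H^{3/2}s^2$, and regret scales with the square root of the cost of a sample.

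To turn this calculation into an algorithm we must also remove the \emph{first-order} cost of moving, which splitting does not reduce. In~\cite{CK20} it vanishes in expectation because every perturbation is fresh and centered. Along a slow path, however, the next step is predictable. We use a different cancellation. The perturbation travels along a great circle, so that any two consecutive positions are equally likely to occur in either order. This requires neither joint convexity nor a lower bound on the Hessian.

The lower bound shows that no other pattern of movement does better. It hides a small, localized tilt of the loss behind an offset that fluctuates on many time scales, and bounds the information collected along any path by the regret of that path.

Two further results account for the exponents $1/2$ and $1$ of the earlier bounds. When the diagonals are quadratic, the minimax regret is $\tilde\Theta(d\sqrt{HT})$. Memory thus separates two classes that have the same regret without it. Also, no choice of base algorithm brings the guarantee of the reduction in~\cite{CK20} below $\tilde\Omega(dH\sqrt T)$ at long horizons.

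Our lower bounds concern optimization with memory. They limit analyses of bandit control that use only the properties listed above, and do not exclude gains from further structure of a linear system. The condition number of the diagonals is a constant throughout.

\paragraph{Related work.}
With full feedback, convex losses with memory were studied in~\cite{AHM15}, and the optimal dependence on the memory length for Lipschitz losses was found in~\cite{KDK23}. With bandit feedback, the mini-batching method of~\cite{ADT12} gives the middle term of~\eqref{eq:headline} as an upper bound. Further algorithms were developed for control in~\cite{GHH20,SNH23,SSNH24,SL24}, with a focus on the dependence on $T$. The $\tilde\Omega(T^{2/3})$ lower bound of~\cite{SSNH24} concerns losses without strong convexity and an adversary that reacts to old decisions. For a stochastic linear model with memory, \cite{LJ26} obtain a nearly tight bound in which the memory length enters additively.

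Our algorithm keeps the randomized update schedule of~\cite{CK20}, which has precursors in~\cite{DHK14,CGM18}, and uses the one-point gradient estimate of~\cite{FKM05}. Slow probing is a classical idea in extremum seeking~\cite{KW00}, and rotating one random vector into an independent copy is familiar from the Maurey--Pisier proof of Gaussian concentration~\cite{Pisier86}. The offset in our lower bound is a variant of the multi-scale random walk of~\cite{DDKP14}, and the localized tilts indexed by a hypercube follow~\cite{Shamir13}. Our treatment of feedback errors adapts the concentration argument of~\cite{SV15,RL16}; see~\cite{Loginov26} for recent results on admissible errors under higher-order smoothness.

\section{Preliminaries}

Norms are Euclidean or operator norms, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

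\subsection{Problem Setup: Bandit Optimization with Memory}\label{sec:setup}

The comparator set $\K$ is the unit ball of $\R^d$. As in~\cite{CK20}, the learner may play in the larger set $\K_+=2\K$. An oblivious adversary fixes differentiable losses $f_H,\dots,f_T:\K_+^H\to\R$. On round $t$ the learner picks $x_t\in\K_+$ and, if $t\ge H$, observes
\[
\hat f_t=f_t(x_{t+1-H:t})+\zeta_t(x_{t+1-H:t};\xi_{t+1-H:t})+\varepsilon_t .
\]
Here the $\xi_t$ are independent of each other and of the learner's random draws, and $\zeta_t$ has mean zero for each fixed value of its first argument. The error $\varepsilon_t\in[-\varepsilon,\varepsilon]$ is an arbitrary function of $x_{1:t}$ and $\xi_{1:t}$. The regret is
\[
\Reg_H(T)=\E\sum_{t=H}^Tf_t(x_{t+1-H:t})-\min_{x\in\K}\sum_{t=H}^T\tilde f_t(x).
\]

\paragraph{Assumptions.} For every $t$ we require the following.
\begin{enumerate}[nosep]
\item\label{a:bound} (Range) $|f_t|\le1$ and $|\hat f_t|\le2$.
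\item\label{a:lip} (Lipschitz) $f_t$ is $L$-Lipschitz in each of its $H$ arguments.
\item\label{a:smooth} (Smoothness) $f_t(y)-f_t(x)\le\sum_{i=1}^H\big(\nabla_if_t(x)\tran(y_i-x_i)+\frac\beta2\norm{y_i-x_i}^2\big)$ for $x,y\in\K_+^H$.
\item\label{a:diag} (Diagonal) $\tilde f_t$ is $\frac1{16}$-strongly convex and $1$-smooth.
\end{enumerate}
With $L=\beta=1$ this is the class used in~\cite[Section 5]{CK20}, with its constants fixed. We write $\Reg^\star$ for the minimax regret. We always take $H\ge2$, $T\ge2H$, $\varepsilon\in[0,1]$ and $L,\beta\ge2/H$. The last condition is mild, because Assumption~\ref{a:diag} already forces $L,\beta\ge c/H$.

\subsection{The Reduction of Cassel and Koren}\label{sec:ck}

Let $\A$ be an algorithm for losses without memory, with regret bound $R_\A$. Suppose that its $n$-th decision is always within $\vartheta_n$ of its conditional mean given the past, and that the $n$-th and $(n+1)$-th conditional means are always within $\delta_n$ of each other. Theorem~9(ii) of~\cite{CK20} converts $\A$ into an algorithm with
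\begin{equation}\label{eq:ck}
\Reg_H(T)\le3HR_\A(T/H)+\frac{H^2}2\sum_{n=1}^{\lfloor T/H\rfloor+1}\big(L\delta_n+\beta\delta_n^2+6\beta\vartheta_n^2\big).
\end{equation}
The term $\beta H^2\sum_n\vartheta_n^2$ is responsible for the rate $dH\sqrt T$. We use~\eqref{eq:ck} only for comparison.

\section{Algorithm and Main Results}

\begin{theorem}\label{thm:main}
Let $\rho=d^2H/T$, and define
\[
r=\min\Big\{\rho^{1/3},\ (LH\rho)^{2/5},\ (\beta H)^{1/4}\rho^{1/2}\Big\},\qquad
\Gamma=T\min\big\{1,\ r+\varepsilon\sqrt d\big\}.
\]
Then
\[
\frac{c\,\Gamma}{\log^{3/2}T}\ \le\ \Reg^\star\ \le\ C\,\Gamma\sqrt{\log T}.
\]
If the losses are also required to be jointly convex, the same bounds hold with $(LH\rho)^{2/5}$ replaced by $\rho^{2/5}$.
\end{theorem}

The three terms of $r$ correspond to Assumptions~\ref{a:bound}, \ref{a:lip} and~\ref{a:smooth}, each of which limits the cost of a move. For $L=\beta=1$ and $\varepsilon=0$ the theorem gives~\eqref{eq:headline}. For jointly convex losses with these parameters it gives
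\[
\tilde\Theta\Big(\min\big\{T,\ (d^2H)^{2/5}T^{3/5},\ dH^{3/4}\sqrt T\big\}\Big).
\]
The lower bounds use no observation noise ($\zeta_t=0$), and their losses satisfy the two-sided condition $\norm{\nabla^2f_t}\le\beta$. The proof appears in Section~\ref{sec:analysis}.

The upper bound is attained by Algorithm~\ref{alg:main}. It runs a base algorithm that maintains a center $\bar x_n$ and a matrix $E_n\in\R^{d\times p}$, where $p\ge2$. The base algorithm queries $q_n=\bar x_n+E_nU_n$, with $U_n$ uniform on the unit sphere $\mathcal S$ of $\R^p$. Three features matter.
\begin{enumerate}[label=(\arabic*)]
\item Feedback is used only at random times that are at least $\tau$ rounds apart, and only after the query has been held for $H$ rounds. This is the schedule of~\cite{CK20} with a longer spacing.
\item Between queries, the direction turns from $U_n$ to $U_{n+1}$ in $m$ equal steps.
\item The turn takes place around the \emph{old} center. The new center depends on $U_n$, so adopting it earlier would break the symmetry between consecutive positions.
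\end{enumerate}

\begin{algorithm}[ht]
\caption{Gradual Exploration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} memory $H$, number of steps $m\ge1$, integer spacing $\tau\ge(m+1)H$, base algorithm $\A$
\State Draw independent $b_t\sim\mathrm{Bernoulli}(1/\tau)$ for $H-\tau<t\le T$
\State Let $t_1<t_2<\cdots$ be the rounds $t\in[H,T]$ on which $\chi_t:=b_t\prod_{i=1}^{\tau-1}(1-b_{t-i})$ equals $1$
\State Obtain $(\bar x_1,E_1)$ from $\A$ and draw $U_1\sim\mathcal S$
\For{$n=1,2,\dots$, stopping after round $T$}
\State Play $q_n=\bar x_n+E_nU_n$ through round $t_n$ (through round $T$ if there is no $t_n$)
\State Pass $(U_n,\hat f_{t_n})$ to $\A$ and obtain $(\bar x_{n+1},E_{n+1})$
\State Draw $U_{n+1}\sim\mathcal S$
\State Let $W_0=U_n,W_1,\dots,W_m=U_{n+1}$ be equally spaced on the shortest arc from $U_n$ to $U_{n+1}$
\For{$j=1,\dots,m$}
\State Play $v_j=\bar x_n+E_nW_j$ for $H$ rounds
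\EndFor
\State Continue to play $v_m$ through round $t_n+\tau-H$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{A Reduction with Gradual Exploration}

\subsection{Base BCO Algorithm}\label{sec:base}

The pair $(\bar x_n,E_n)$ must be determined by the first $n-1$ directions and feedback values. We require two properties, relative to a class $\mathcal F$ of convex losses without memory.
\begin{enumerate}[label=(\roman*)]
\item On each fixed sequence of at most $N$ losses from $\mathcal F$, the queries have expected regret at most $R_\A(N)$, where $R_\A(N)\ge0$. This holds whenever the feedback lies in $[-2,2]$ and its conditional mean, given the past and $U_n$, is within $\varepsilon$ of the loss at $q_n$.
\item The sets $\bar x_n+E_n\mathcal S$ lie in a convex set $\mathcal D\subseteq\K_+$, and there are deterministic bounds
\[
\norm{E_n}\le\vartheta_n,\qquad\norm{\bar x_{n+1}-\bar x_n}+\norm{E_{n+1}-E_n}\le\delta_n .
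\]
\end{enumerate}
For Theorem~\ref{thm:main}, gradient descent with a fixed sampling radius suffices. Its analysis is standard and is given in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
Let $0<s\le\frac12$ and $p=d+1$, and let $P:\R^p\to\R^d$ delete the last coordinate. Set $\bar x_1=0$ and $E_n=sP$. On receiving feedback $\hat\ell_n$, update
\[
\hat g_n=\frac ps\,\hat\ell_nPU_n,\qquad\bar x_{n+1}=\Pi_\K\Big(\bar x_n-\frac{32}n\hat g_n\Big),
\]
where $\Pi_\K$ is the Euclidean projection. For $\frac1{16}$-strongly convex and $1$-smooth losses, properties (i) and (ii) hold with $\mathcal D=\frac32\K$, $\vartheta_n=s$, $\delta_n=64p/(sn)$ and
\[
R_\A(N)=\frac{64p^2(1+\log N)}{s^2}+\frac{16p\varepsilon^2N}{s^2}+Ns^2 .
\]
\end{lemma}

\subsection{The Reduction}

Let $G$ be any number such that, for all $t$,
\begin{equation}\label{eq:G}
|f_t(x)-f_t(y)|\le G\max_i\norm{x_i-y_i}\qquad(x,y\in\mathcal D^H).
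\end{equation}
Assumption~\ref{a:lip} allows $G=LH$.

\begin{theorem}\label{thm:red}
Suppose that Assumptions~\ref{a:bound} and~\ref{a:smooth} and inequality~\eqref{eq:G} hold, and that $\tilde f_t\in\mathcal F$ for all $t$. With $N=\lceil T/\tau\rceil$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_H(T)\le3\tau R_\A(N)
+H\sum_{n=1}^N\min\Big\{2m,\ \pi G\vartheta_n,\ \frac{\pi^2\beta H\vartheta_n^2}{8m}\Big\}
+H\sum_{n=1}^N\min\{2,\ G\delta_n\}.
\]
\end{theorem}

For $\tau=(m+1)H$, the exploration term gains two factors of order $m$ over~\eqref{eq:ck}. Each summand is smaller by one such factor, and the number of summands is smaller by another.

\subsection{Proof of the Reduction}

The following lemma removes the first-order cost of a step. A random pair $(a,a')$ is \emph{exchangeable} if it has the same law as $(a',a)$.

\begin{lemma}\label{lem:pair}
Let $f$ satisfy Assumption~\ref{a:smooth} and have a convex diagonal. Let $(a,a')$ be an exchangeable pair in $\K_+$. For fixed $0\le i\le H$, let $w$ consist of $H-i$ copies of $a$ followed by $i$ copies of $a'$. Then
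\[
\E f(w)\le\E\tilde f(a)+\frac{\beta H}8\,\E\norm{a-a'}^2 .
\]
\end{lemma}
\begin{proof}
Form $w'$ from $w$ by interchanging $a$ and $a'$, and put $z=(a+a')/2$. Apply Assumption~\ref{a:smooth} at $(z,\dots,z)$ to both $w$ and $w'$. The linear terms cancel, because $w+w'=2(z,\dots,z)$. Hence
\[
\frac{f(w)+f(w')}2\le\tilde f(z)+\frac{\beta H}8\norm{a-a'}^2
\le\frac{\tilde f(a)+\tilde f(a')}2+\frac{\beta H}8\norm{a-a'}^2 .
\]
Take expectations and use exchangeability on both sides.
\end{proof}

\begin{lemma}\label{lem:arc}
In Algorithm~\ref{alg:main}, each $W_j$ is uniform on $\mathcal S$, each pair $(W_{j-1},W_j)$ is exchangeable, and $\norm{W_j-W_{j-1}}\le\pi/m$.
\end{lemma}
\begin{proof}
Since $p\ge2$, the shortest arc is almost surely unique, and its length is at most $\pi$. The construction commutes with orthogonal maps, so the law of $(W_{j-1},W_j)$ is invariant under them. In particular, its marginals are uniform. The orthogonal group acts transitively on pairs of unit vectors with a given inner product. An invariant law on pairs is therefore determined by the law of the inner product, which is unchanged by swapping the two vectors.
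\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Update times are at least $\tau$ apart, so there are at most $N$ of them. Define
\[
\nu(t)=1+|\{n:t_n\le t-\tau\}|,
\]
and note that $\nu(t_n)=n$. We first bound the regret of the points $q_{\nu(t)}$ on the diagonals, following~\cite[Lemma 11]{CK20}.

Condition on the schedule. The window at time $t_n$ consists of $H$ copies of $q_n$ and starts after $t_{n-1}$. Its variables $\xi_t$ are thus independent of $U_n$ and of the history through $t_{n-1}$. It follows that $\A$ receives valid feedback for the fixed losses $\tilde f_{t_n}$. Removing the conditioning, for every $x\in\K$ we obtain
\[
\E\sum_{t=H}^T\chi_t\big(\tilde f_t(q_{\nu(t)})-\tilde f_t(x)\big)\le R_\A(N).
\]
The point $q_{\nu(t)}$ depends on the schedule only through the bits up to time $t-\tau$, so it is independent of $\chi_t$. Also, $\E\chi_t=\tau^{-1}(1-1/\tau)^{\tau-1}\ge1/(3\tau)$ does not depend on $t$. Therefore
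\begin{equation}\label{eq:sample}
\E\sum_{t=H}^T\big(\tilde f_t(q_{\nu(t)})-\tilde f_t(x)\big)\le3\tau R_\A(N).
\end{equation}

It remains to bound the expectation of the excess $f_t(x_{t+1-H:t})-\tilde f_t(q_{\nu(t)})$. The excess is zero unless $t_n<t<t_n+\tau$ for some $n$, in which case $\nu(t)=n$. Fix $n$ and condition on the schedule and on $(\bar x_n,E_n)$. The directions $U_n,U_{n+1}$ remain independent and uniform. Put $v_0=q_n$. By Lemma~\ref{lem:arc}, each $v_j$ has the law of $q_n$, each $(v_{j-1},v_j)$ is exchangeable, and $\norm{v_j-v_{j-1}}\le\pi\vartheta_n/m$. There are three kinds of rounds.
\begin{itemize}
\item If $t=t_n+(j-1)H+i$ with $1\le j\le m$ and $1\le i\le H$, the window has $H-i$ copies of $v_{j-1}$ followed by $i$ copies of $v_j$. By boundedness, by~\eqref{eq:G} and by Lemma~\ref{lem:pair}, the expected excess is at most
\[
\min\Big\{2,\ \frac{\pi G\vartheta_n}m,\ \frac{\pi^2\beta H\vartheta_n^2}{8m^2}\Big\}.
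\]
There are at most $mH$ such rounds.
\item If $t_n+mH<t\le t_n+\tau-H$, the window is constant at $v_m$ and the expected excess is zero.
\item On the remaining rounds, fewer than $H$ in number, each entry of the window is $v_m$ or $q_{n+1}$. Both points use the direction $U_{n+1}$, so they are within $\delta_n$ of each other. The loss is at most $\tilde f_t(v_m)+\min\{2,G\delta_n\}$, and the expected excess is at most $\min\{2,G\delta_n\}$.
\end{itemize}
Summing these bounds and adding~\eqref{eq:sample} proves the theorem.
\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{The Upper Bound}

Boundedness of the losses supplies two further values of $G$.

\begin{lemma}\label{lem:G}
For $\mathcal D=\frac32\K$, inequality~\eqref{eq:G} holds with $G=5\sqrt{\beta H}$. For jointly convex losses it holds with $G=4$.
\end{lemma}
\begin{proof}
It suffices to bound $S=\sum_i\norm{\nabla_if_t(x)}$ for $x\in\mathcal D^H$. Move each $x_i$ a distance $a=1/(2\sqrt{\beta H})\le\frac12$ against its partial gradient. Assumptions~\ref{a:bound} and~\ref{a:smooth} give $-2\le-aS+\beta Ha^2/2$, so $S\le5\sqrt{\beta H}$. If $f_t$ is convex, moving each $x_i$ a distance $\frac12$ along its partial gradient gives $S/2\le2$.
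\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $s^2=(r+\varepsilon\sqrt d)\sqrt{\log T}$. If $s>\frac12$, the trivial bound $2T$ suffices. Otherwise $Ts^2=\Gamma\sqrt{\log T}$, and we run Algorithm~\ref{alg:main} with the base algorithm of Lemma~\ref{lem:base}. The parameters depend on which term attains the minimum in $r$.
\begin{enumerate}[label=(\alph*)]
\item For the first term, take $m=1$ and $\tau=\lceil H/s^2\rceil$. Then $\tau d^2\le CTr^3/s^2$.
\item For the second, take $m=1$ and $\tau=\lceil GH/s\rceil$, where $G=LH$ in general and $G=4$ for jointly convex losses. Then $\tau d^2\le CTr^{5/2}/s$.
\item For the third, take $m=\lceil\sqrt{\beta H}\rceil$, $\tau=(m+1)H$ and $G=5\sqrt{\beta H}$. Then $\tau d^2\le CTr^2$.
\end{enumerate}
In each case $\tau\ge(m+1)H$. Since $r\le s^2$, we also have $\tau d^2\le CTr^2$ in each case. Consequently
\[
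\tau d^2\log T\le CTs^4,\qquad N\le CT/\tau,\qquad d\varepsilon^2\le s^4 .
\]
Lemma~\ref{lem:base} now gives $\tau R_\A(N)\le CTs^2$.

The second term in Theorem~\ref{thm:red} is at most $2HN$, $\pi GsHN$ and $C\beta H^2s^2N/m$ in the three cases, respectively. Each of these is at most $CTs^2$. The last term is at most $2HN\le CTs^2$ in case (a). In cases (b) and (c) we have $GH\le C\tau$, so it is at most $C\tau d\log T/s\le CTs^2$.
\end{proof}

\subsection{A Game on Blocks}\label{sec:block}

We derive the lower bound from a game with $N\le T$ rounds. Its parameters are a power of two $m=2^J\le N$, a number $0<\Delta\le\frac12$, a measurable map $Z:\K_+\to\K_+$, and a penalty $\phi:\R^d\to[0,\infty)$ with $\phi(0)=0$.

For $0\le j\le J$, partition $\{1,\dots,N\}$ into consecutive intervals of length $2^j$, the last possibly shorter. We call these the intervals of level $j$, and treat intervals of different levels as distinct. The \emph{parent} of an interval of level $j<J$ is the interval of level $j+1$ that contains it. The adversary draws an independent standard normal $\gamma_I$ for every interval, and sets
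\[
o_n=\operatorname{clip}_{[-1,1]}\Big(\sigma\sum_{I\ni n}\gamma_I\Big),\qquad\sigma^{-2}=2(J+1)\log(32T^3).
\]
Independently, it draws $\theta$ uniformly from $\{\pm\Delta/\sqrt d\}^d$. The learner chooses $y_0,y_1,\dots,y_N\in\K_+$. After choosing $y_n$, for $n\ge1$, she observes
\begin{equation}\label{eq:block}
\ell_n=g_\theta(y_n)+\phi(y_n-y_{n-1})+o_n,\qquad g_\theta(y)=\tfrac12\norm y^2-\theta\tran Z(y).
\end{equation}

To measure how much a path reveals, put $a_I=Z(y_{\min I})$ if $I$ has level $J$. Otherwise put $a_I=Z(y_{\min I})-Z(y_{\min I'})$, where $I'$ is the parent of $I$. The \emph{variation} of the path is
\[
\V=\sum_I\norm{a_I}^2 .
\]
A learner with small variation cannot locate $\theta$.

\begin{lemma}\label{lem:test}
There is an absolute constant $c_1>0$ such that, for $T\ge4$ and every learner,
\[
\Delta^2\Big(\E\V+\frac1T\Big)\log^2T\le c_1d^2
\qquad\Longrightarrow\qquad
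\E\sum_{n=1}^N\norm{y_n-\theta}^2\ge\frac{N\Delta^2}4 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:test}. We now choose $Z$ and $\phi$ so that variation is expensive.

\paragraph{The tilt.}
Fix a smooth function $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. There is an absolute constant $M\ge2$ such that, in every dimension, $y\mapsto\kappa(\norm y)y$ is $M$-Lipschitz and its inner product with any unit vector has Hessian of norm at most $M/2$. Let
\begin{equation}\label{eq:Z}
Z(y)=\kappa\Big(\frac{\norm y}{M\Delta}\Big)\,y .
\end{equation}
Then
\begin{equation}\label{eq:Zprop}
\norm{Z(y)}\le2M\Delta,\qquad\norm{Z(y)-Z(y')}\le4M\min\{\Delta,\norm{y-y'}\}.
\end{equation}
Since $\norm\theta=\Delta$, we have $\frac12I\preceq\nabla^2g_\theta\preceq\frac32I$. The map $Z$ is the identity near $\theta$, so $\nabla g_\theta(\theta)=0$ and
\begin{equation}\label{eq:growth}
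g_\theta(y)-g_\theta(\theta)\ge\tfrac14\norm{y-\theta}^2 .
\end{equation}

\paragraph{The penalty.}
Let $\lambda=\beta H/2\ge1$. For general losses set $\mu=LH/8\ge\frac14$, and for jointly convex losses set $\mu=\frac14$. Define
\[
\psi(v)=\frac{\mu^2}\lambda\Big(\sqrt{1+\lambda^2\norm v^2/\mu^2}-1\Big),\qquad
\phi=\begin{cases}1-e^{-\psi}&\text{for general losses,}\\ \psi&\text{for jointly convex losses.}\end{cases}
\]
For $a\ge0$ we have $\sqrt{1+a^2}-1\ge\frac25\min\{a^2,a\}$ and $1-e^{-a}\ge\frac12\min\{a,1\}$. In both cases, therefore,
\begin{equation}\label{eq:phi}
\phi(v)\ge\tfrac15\min\{\lambda\norm v^2,\ \mu\norm v,\ 1\}.
\end{equation}

\begin{lemma}\label{lem:var}
If $m\le\min\{\sqrt\lambda,\ 4\mu/\Delta,\ \Delta^{-2}\}$, then every path satisfies
\[
\V\le\frac Cm\Big(N\Delta^2+J\sum_{n=1}^N\phi(y_n-y_{n-1})\Big).
\]
\end{lemma}
\begin{proof}
There are at most $2N/m$ intervals of level $J$. By~\eqref{eq:Zprop} they contribute at most $CN\Delta^2/m$.

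Next take indices $k<l$ with $l-k\le m$. Let $\Phi$ be the sum of $\min\{\lambda\norm v^2,\mu\norm v,1\}$ over the steps $v=y_n-y_{n-1}$ with $k<n\le l$. We claim that
\begin{equation}\label{eq:interval}
\min\{\Delta,\norm{y_l-y_k}\}^2\le10\Phi/m .
\end{equation}
If some step contributes $1$, then $\Delta^2\le1/m\le\Phi/m$. Otherwise, let $S_1$ be the total length of the steps at which the quadratic term is smallest, and let $S_2$ be the total length of the rest. Cauchy--Schwarz gives $S_1^2\le m\Phi/\lambda\le\Phi/m$. Also $\Delta S_2\le\Delta\Phi/\mu\le4\Phi/m$. The claim follows from $\min\{\Delta,S_1+S_2\}^2\le2S_1^2+2\Delta S_2$.

Each parent $I'$ has at most one child $I$ with $a_I\ne0$. By~\eqref{eq:Zprop}, \eqref{eq:phi} and~\eqref{eq:interval}, that child satisfies $\norm{a_I}^2\le(C/m)\sum_{n\in I'}\phi(y_n-y_{n-1})$. Parents of the same level are disjoint, and there are $J$ levels of parents.
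\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

To embed the block game in the original problem, let
\[
h=\Big\lfloor\frac{H+1}3\Big\rfloor,\qquad N=\Big\lfloor\frac{T-H+1}h\Big\rfloor,\qquad e_n=H+(n-1)h .
\]
Then $H/4\le h\le H/2$, $Nh\ge T/4$ and $N\le\min\{T,4T/H\}$. For $n\ge0$, let $y_n$ be the average of the $h$ decisions ending at round $e_n$. On rounds $e_n\le t<e_{n+1}$, for $1\le n\le N$, use the loss $f_t=\ell_n/8$ with exact feedback. Since $3h\le H+1$, this loss depends only on the last $H$ decisions. On any leftover rounds, use the same formula with $n=N+1$ and $o_{N+1}=0$.

Averaging $h$ decisions divides the norm of the Hessian by $h$. This is what allows a $\beta$-smooth loss to carry a penalty of curvature $\lambda=\beta H/2$. The following lemma is verified in Appendix~\ref{app:adm}.

\begin{lemma}\label{lem:adm}
These losses satisfy Assumptions~\ref{a:bound}--\ref{a:diag} and $\norm{\nabla^2f_t}\le\beta$. They are jointly convex when $\phi$ is convex. The same holds if $\phi=0$, or if $Z$ is replaced by the identity.
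\end{lemma}

The value $\ell_n$ is first revealed after round $e_n$, when $y_n$ is already fixed. Every learner thus induces a learner in the block game. The point $\theta$ minimizes every diagonal, and the regret against it is nonnegative on every round. By~\eqref{eq:growth}, the regret averaged over the adversary's draws is at least
\begin{equation}\label{eq:embed}
\frac h8\,\E\sum_{n=1}^N\Big(\frac14\norm{y_n-\theta}^2+\phi(y_n-y_{n-1})\Big).
\end{equation}
All of these draws precede the game, so some fixed loss sequence forces at least this much regret.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to treat the terms $r$ and $\varepsilon\sqrt d$ separately.

\emph{The term $r$.} Let $r_1=\min\{1,r\}$ and $\Delta^2=c_0r_1/\log^{3/2}T$, where $c_0\le\frac14$ is a small absolute constant. Let $m$ be the largest power of two not exceeding
\[
\min\big\{1/r_1,\ 4\mu/\sqrt{r_1},\ \sqrt\lambda,\ N\big\}.
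\]
This minimum is at least $1$, and Lemma~\ref{lem:var} applies because $\Delta^2\le r_1$. The definition of $r$ gives
\[
r_1^3\le\rho,\qquad r_1^{5/2}\le8\mu\rho,\qquad r_1^2\le\sqrt{2\lambda}\,\rho .
\]
Together with $N\rho\le4d^2$ and $r_1\le1$, these show that
\begin{equation}\label{eq:tune}
r_1^2N/m\le Cd^2,
\end{equation}
whichever of the four quantities determines $m$.

If $\E\sum_n\phi(y_n-y_{n-1})\ge N\Delta^2$, then~\eqref{eq:embed} is at least $hN\Delta^2/8$. Otherwise Lemma~\ref{lem:var} gives $\E\V\le CN\Delta^2\log T/m$. By~\eqref{eq:tune},
\[
\Delta^2\Big(\E\V+\frac1T\Big)\log^2T\le Cc_0^2d^2+c_0\le c_1d^2
\]
for small enough $c_0$. Lemma~\ref{lem:test} then shows that~\eqref{eq:embed} is at least $hN\Delta^2/128$. In either case
\[
\Reg^\star\ge\frac{T\Delta^2}{512}=\frac{cTr_1}{\log^{3/2}T}.
\]

\emph{The term $\varepsilon\sqrt d$.} Assume $\varepsilon>0$. Use the same form of $\theta$, $Z$ and $g_\theta$, now with
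\[
\Delta^2=\min\Big\{\frac14,\ \varepsilon\sqrt{\frac d{8M^2\log(8T)}}\Big\}.
\]
Let $z_t$ be the average of the last $H$ decisions, and take $f_t=g_\theta(z_t)/8$. This loss is jointly convex. It satisfies the assumptions by the calculation of Appendix~\ref{app:adm}, with $\phi=0$ and $H$ in place of $h$. The adversary reports $\norm{z_t}^2/16$ whenever $|\theta\tran Z(z_t)|\le\varepsilon$, and reports the true loss otherwise.

Let $z_t^0$ be the averages that the learner produces, with the same random draws, when the report is always $\norm{z_t}^2/16$. They are independent of $\theta$. By Hoeffding's inequality and~\eqref{eq:Zprop},
\[
\Pr\big(|\theta\tran Z(z_t^0)|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2d}{8M^2\Delta^4}\Big)\le\frac1{4T}.
\]
With probability at least $\frac34$, therefore, $z_t=z_t^0$ for all $t$. By symmetry, $\Pr(\theta\tran z_t^0\le0)\ge\frac12$. On each round we thus have $\norm{z_t-\theta}\ge\Delta$ with probability at least $\frac14$. Now~\eqref{eq:growth} gives
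\[
\Reg^\star\ge\frac{T\Delta^2}{256}\ge\frac{cT\min\{1,\varepsilon\sqrt d\}}{\sqrt{\log T}}.\qedhere
\]
\end{proof}

\section{Extensions to Quadratic Losses and Abrupt Exploration}

The cutoff in~\eqref{eq:Z} is essential. The gradient of a quadratic can be estimated from distant queries, and with bounded losses a distant query costs only $O(H)$.

\begin{theorem}\label{thm:quad}
Suppose that $\varepsilon=0$ and that the diagonals are also required to be quadratic polynomials. For all $L,\beta\ge2/H$,
\[
\frac{c\min\{T,d\sqrt{HT}\}}{\log T}\le\Reg^\star\le Cd\sqrt{HT\log T}.
\]
\end{theorem}

Our last result shows that the improvement in Theorem~\ref{thm:main} cannot be obtained by substituting a better base algorithm into~\eqref{eq:ck}.

\begin{theorem}\label{thm:abrupt}
Let $\A$ be an algorithm for $N\ge4$ rounds without memory. Suppose that it has the parameters $\delta_n,\vartheta_n$ of Section~\ref{sec:ck} against all $\frac1{16}$-strongly convex, $1$-smooth losses with values in $[-1,1]$. Put $V=1+\sum_{n=1}^N(\delta_n+\vartheta_n^2)$. Then its worst-case regret is at least
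\[
cN\min\Big\{1,\ \frac{d^2}{V\log^3N}\Big\}.
\]
Consequently, for $L=\beta=1$ and $T\ge4H$, the right-hand side of~\eqref{eq:ck} is at least $c\min\{T,dH\sqrt T\}/\log^3T$ for every such base algorithm.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ext}.

\begin{thebibliography}{99}\small
\bibitem{AHM15} O.~Anava, E.~Hazan, and S.~Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
\bibitem{ADT12} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
\bibitem{CK20} A.~Cassel and T.~Koren. Bandit linear control. NeurIPS, 2020. arXiv:2007.00759.
\bibitem{CGM18} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.
\bibitem{DDKP14} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
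\bibitem{DHK14} O.~Dekel, E.~Hazan, and T.~Koren. The blinded bandit: learning with adaptive feedback. NeurIPS, 2014.
\bibitem{FKM05} A.~Flaxman, A.~Kalai, and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{GHH20} P.~Gradu, J.~Hallman, and E.~Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
\bibitem{KW00} M.~Krsti\'c and H.-H.~Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36, 2000.
\bibitem{KDK23} R.~Kumar, S.~Dean, and R.~Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
\bibitem{LJ26} J.~Liu and H.~Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
\bibitem{Loginov26} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
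\bibitem{Pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.
\bibitem{RL16} A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
\bibitem{Shamir13} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{SV15} Y.~Singer and J.~Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
\bibitem{SSNH24} A.~Suggala, Y.~J.~Sun, P.~Netrapalli, and E.~Hazan. Second order methods for bandit optimization and control. COLT, 2024. arXiv:2402.08929.
\bibitem{SL24} Y.~J.~Sun and Z.~Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
\bibitem{SNH23} Y.~J.~Sun, S.~Newman, and E.~Hazan. Optimal rates for bandit nonstochastic control. NeurIPS, 2023. arXiv:2305.15352.
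\end{thebibliography}

\appendix

\section{Base BCO Algorithm}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Property (ii) follows from $\norm{\hat g_n}\le2p/s$ and the nonexpansiveness of $\Pi_\K$.

For property (i), let $l_1,\dots,l_k$ be the losses, with $k\le N$. Put $F_n(x)=\E\,l_n(x+sPX)$ for $x\in\K$, where $X$ is uniform in the unit ball of $\R^p$. Then $F_n$ is $\frac1{16}$-strongly convex, and $l_n\le F_n\le l_n+s^2/2$. Writing $\E_n$ for expectation given the past, smoothness also gives $\E_nl_n(q_n)\le l_n(\bar x_n)+s^2/2$. The divergence theorem in $\R^p$ yields the identity of~\cite{FKM05},
\[
\nabla F_n(\bar x_n)=\frac ps\,\E_n\big[l_n(q_n)PU_n\big].
\]
For every unit vector $v$ we have $\E|v\tran PU_n|\le p^{-1/2}$. Hence $\norm{\E_n\hat g_n-\nabla F_n(\bar x_n)}\le\varepsilon\sqrt p/s$.

Fix $x\in\K$ and let $D_n=\norm{\bar x_n-x}$. Strong convexity and the inequality $ab\le16a^2+b^2/64$ give
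\[
F_n(\bar x_n)-F_n(x)\le\E_n\hat g_n\tran(\bar x_n-x)-\frac{D_n^2}{64}+\frac{16p\varepsilon^2}{s^2}.
\]
The update rule gives
\[
\hat g_n\tran(\bar x_n-x)\le\frac n{64}\big(D_n^2-D_{n+1}^2\big)+\frac{16}n\norm{\hat g_n}^2 .
\]
After taking expectations and summing, the distance terms telescope to a nonpositive quantity. Thus
\begin{equation}\label{eq:centers}
\E\sum_{n=1}^k\big(F_n(\bar x_n)-F_n(x)\big)\le\frac{64p^2(1+\log N)}{s^2}+\frac{16p\varepsilon^2N}{s^2}.
\end{equation}
Passing from $F_n(\bar x_n)-F_n(x)$ to $\E_nl_n(q_n)-l_n(x)$ adds at most $s^2$ per round.
\end{proof}

\section{Lower Bound Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

Consider first the game without clipping, extending the learner arbitrarily to all feedback values. Denote expectations in this game by $\E'$. Each unclipped offset has variance $(J+1)\sigma^2$, so it leaves $[-1,1]$ with probability at most $1/(16T^3)$. Under the natural coupling, the two games differ with probability at most $1/(16T^2)$. There are at most $4N$ intervals and $\norm{a_I}\le4$, so $\V\le64N$. Hence
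\begin{equation}\label{eq:clip}
\E'\V\le\E\V+4/T .
\end{equation}

In the unclipped game, the offset vector $o$ is Gaussian with covariance $\Sigma=\sigma^2AA\tran$, where $A_{n,I}=\mathbf 1\{n\in I\}$. The intervals of level $0$ make $\Sigma$ nonsingular. Write $\Sigma=\Lambda\Lambda\tran$ with $\Lambda$ lower triangular. After subtracting known terms from~\eqref{eq:block}, the learner observes $O_n=o_n-\theta\tran Z(y_n)$. Let $Q_\theta$ be the joint law of $O$ and her random draws, given $\theta$.

Fix her draws. Then $y_n$ is a function of $O_{1:n-1}$, so the density of $O$ under $\theta$ is the $\mathcal N(0,\Sigma)$ density evaluated at $(O_n+\theta\tran Z(y_n))_{n\le N}$. Let $\theta^k$ be $\theta$ with coordinate $k$ negated, and put $u_n=(\theta^k-\theta)\tran Z(y_n)$. Under $Q_\theta$,
\[
\log\frac{dQ_\theta}{dQ_{\theta^k}}=\frac12\norm{\Lambda^{-1}u}^2+(\Lambda^{-1}u)\tran(\Lambda^{-1}o).
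\]
The entry $(\Lambda^{-1}u)_n$ is bounded and determined by $o_{1:n-1}$, whereas $(\Lambda^{-1}o)_n$ is a standard normal independent of $o_{1:n-1}$. The last term therefore has mean zero, and
\[
\mathrm{KL}(Q_\theta\|Q_{\theta^k})=\tfrac12\E'\big[u\tran\Sigma^{-1}u\mid\theta\big].
\]
By telescoping, $Z(y_n)=\sum_{I\ni n}a_I$. Thus $u=\pm(2\Delta/\sqrt d)Aa^{(k)}$, where $a^{(k)}$ lists the $k$-th coordinates of the vectors $a_I$. The matrix $A\tran(AA\tran)^{-1}A$ is an orthogonal projection, so
\[
\mathrm{KL}(Q_\theta\|Q_{\theta^k})\le\frac{2\Delta^2}{d\sigma^2}\,\E'\big[\norm{a^{(k)}}^2\mid\theta\big].
\]
The average of the right-hand side over $\theta$ and $k$ is $2\Delta^2\E'\V/(d^2\sigma^2)$. By~\eqref{eq:clip}, the hypothesis and $\sigma^{-2}\le C\log^2T$, this is at most $\frac18$ when $c_1$ is small enough. Pinsker's and Jensen's inequalities then bound the average of $\mathrm{TV}(Q_\theta,Q_{\theta^k})$ by $\frac14$.

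Call $(n,k)$ a mistake if $y_{n,k}\theta_k\le0$. The probabilities of this mistake under $\theta$ and under $\theta^k$ sum to at least $1-\mathrm{TV}(Q_\theta,Q_{\theta^k})$. The expected fraction of mistakes among the $Nd$ pairs is therefore at least $\frac38$ without clipping, and at least $\frac38-\frac1{16T^2}\ge\frac14$ with clipping. Each mistake contributes at least $\Delta^2/d$ to $\sum_n\norm{y_n-\theta}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:adm}}\label{app:adm}

Differentiation gives $\norm{\nabla\psi}\le\mu$ and $0\preceq\nabla^2\psi\preceq\lambda I$. As $\psi$ is nonnegative and $\lambda$-smooth on $\R^d$, it also satisfies $\norm{\nabla\psi}^2\le2\lambda\psi$. In the identity
\[
\nabla^2(1-e^{-\psi})=e^{-\psi}\nabla^2\psi-e^{-\psi}\nabla\psi\nabla\psi\tran,
\]
both matrices on the right lie between $0$ and $\lambda I$, since $2\psi e^{-\psi}\le1$. Each choice of $\phi$ is therefore $\mu$-Lipschitz and has $\norm{\nabla^2\phi}\le\lambda$. Moreover $0\le\phi(v)\le1$ for $\norm v\le4$; in the convex case this uses $\mu=\frac14$.

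For either choice of $Z$, the function $g_\theta$ has minimizer $\theta$ and Hessian between $\frac12I$ and $\frac32I$. On $\K_+$ it satisfies $|g_\theta|\le3$ and $\norm{\nabla g_\theta}\le\frac32\cdot\frac52=\frac{15}4$. We check the assumptions in order.
\begin{enumerate}
\item We have $|f_t|\le(3+1+1)/8<1$.
\item Each decision enters at most one of $y_n,y_{n-1}$, with weight $1/h\le4/H$. The coordinate-wise Lipschitz constant is at most $(\frac{15}4+\mu)/(2H)$. This is at most $L$, because $\mu\le LH/8$ and $LH\ge2$.
\item The linear maps from the window to $y_n$ and to $y_n-y_{n-1}$ have squared norms $1/h$ and $2/h$. Hence
\[
\norm{\nabla^2f_t}\le\frac{3/2+2\lambda}{8h}\le\frac3{4H}+\frac\beta2\le\beta .
\]
\item The diagonal is $(g_\theta+o_n)/8$, whose Hessian lies between $\frac1{16}I$ and $\frac3{16}I$.
\end{enumerate}
When $\phi$ is convex, $f_t$ is a sum of convex functions composed with linear maps. \qed

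\section{Extensions Proofs}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
For the upper bound we may assume $d^2H\log T<T$. Let $\tau=\lceil\sqrt{HT/(d^2\log T)}\rceil$, so that $H\le\tau\le T$. Draw the schedule of Algorithm~\ref{alg:main} in advance, define $\nu(t)$ as before, and use the base algorithm of Lemma~\ref{lem:base} with $s=\frac12$. Play $q_n$ on the $H$ rounds ending at $t_n$, and pass $\hat f_{t_n}$ to the base algorithm. On every other round $t$, play $\bar x_{\nu(t)}$.

Smoothing a quadratic changes it by a constant. By~\eqref{eq:centers}, the \emph{centers} therefore have expected regret at most $Cd^2\log T$ on the losses $\tilde f_{t_n}$. The center $\bar x_{\nu(t)}$ is independent of $\chi_t$, so the argument for~\eqref{eq:sample} gives
\[
\E\sum_{t=H}^T\big(\tilde f_t(\bar x_{\nu(t)})-\tilde f_t(x)\big)\le C\tau d^2\log T\qquad(x\in\K).
\]
The window at time $t$ is constant at $\bar x_{\nu(t)}$ unless it meets a query or contains a change of $\nu$. This excludes at most $3H$ rounds per update. The regret is thus at most $C\tau d^2\log T+6H\lceil T/\tau\rceil\le Cd\sqrt{HT\log T}$.

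For the lower bound, use the embedding of Section~\ref{sec:lower} with $Z(y)=y$, $\phi=0$, $m=1$ and $\Delta^2=c_0\min\{1,\sqrt\rho\}/\log T$. The losses are quadratic. Suppose that $\E\sum_n\norm{y_n-\theta}^2<N\Delta^2/4$. Then $\E\V=\E\sum_n\norm{y_n}^2\le3N\Delta^2$. Using $N\rho\le4d^2$, we get
\[
\Delta^2\Big(\E\V+\frac1T\Big)\log^2T\le12c_0^2d^2+c_0 .
\]
For small $c_0$ this contradicts Lemma~\ref{lem:test}. Hence~\eqref{eq:embed} is at least $T\Delta^2/512$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abrupt}]
Consider the block game with $T=N$, $\phi=0$ and $Z$ as in~\eqref{eq:Z}. Let $m$ be the largest power of two not exceeding $N$, and let $\Delta^2=c_0\min\{1,d^2/(V\log^3N)\}$. The losses $\ell_n/8$ have no memory and belong to the stated class. For $k<l$, the decisions of $\A$ satisfy
\[
\norm{y_l-y_k}\le\vartheta_k+\vartheta_l+\sum_{k\le n<l}\delta_n .
\]
By~\eqref{eq:Zprop} and $\Delta\le1$, it follows that
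\[
\norm{Z(y_l)-Z(y_k)}^2\le C\sum_{k\le n\le l}(\vartheta_n^2+\delta_n).
\]
Summing over parents as in Lemma~\ref{lem:var}, and noting that there are at most two intervals of level $J$, gives $\V\le CV\log N$. For small $c_0$, Lemma~\ref{lem:test} and~\eqref{eq:growth} show that the regret is at least $N\Delta^2/128$.

For the second claim, take $N=\lfloor T/H\rfloor$. The right-hand side of~\eqref{eq:ck} is at least
\[
cT\min\Big\{1,\frac{d^2}{V\log^3T}\Big\}+\frac{H^2(V-1)}2 .
\]
If $V\le2$, or if the minimum equals $1$, the first term is at least $cT/\log^3T$. Otherwise $V-1\ge V/2$, and the arithmetic--geometric mean inequality bounds the sum below by $cdH\sqrt T/\log^{3/2}T$.
\end{proof}

\end{document}
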